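# Greedy Is Nearly Minimax Optimal in High-Dimensional Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits in which each of $K$ arms has its own intercept and slope. A greedy policy can abandon the best arm in this model, and known guarantees for more than two arms rely on explicit exploration or on a warm start tuned to the instance. We show that the obstacle disappears in high dimension. Our policy takes $16(d+1)$ initial observations per arm and then always chooses the largest least-squares prediction, refitting each arm on fresh blocks of doubling size. For every log-concave context distribution in dimension $d\ge C(K\log T)^3$, and for all reward parameters, its regret is $O(\sqrt{dKT\log K})$ plus the cost of initialization. This is minimax optimal up to $\sqrt{\log K}$. Under standard margin conditions, the same policy has polylogarithmic regret. The covariates may be entirely irrelevant to the rewards: the proof shows that overfitting to reward noise acts as a Thompson sampling perturbation. We also show that the policy requires a dimension polylogarithmic in $T$.

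## 1 Introduction

A bandit algorithm learns only about the arms it selects. Standard methods therefore sometimes select an arm that they estimate to be inferior, through a confidence bonus or a random perturbation [1, 2, 3]. When the decisions concern patients or customers, one would rather always use the best current prediction. Such greedy policies perform well on many data sets [8], although they have linear regret in the worst case.

Lee and Oh [16] ask how rarely one can afford to deviate from the greedy choice. For a fixed arm set, they prove that $\omega(\log T)$ scheduled exploratory steps give polylogarithmic instance-dependent regret, and that their framework cannot use fewer. They leave open the minimax regret and the case in which the optimal arm changes with the context.

The literature on purely greedy policies leaves a related gap. Consider the usual model of personalization, with one regression function per arm. However diverse the contexts are, an arm that is never selected yields no data. Greedy is known to be rate optimal for two arms under a diversity condition, but for more arms it is guaranteed to succeed only with some instance-dependent probability [6]. Intercepts add to the difficulty, because the model then contains the ordinary multi-armed bandit.

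We consider three questions.

1. Can a greedy policy attain the minimax rate with several arms and arbitrary parameters?
2. Can it attain polylogarithmic regret on easier instances at the same time?
3. What could prevent it from abandoning an arm?

The answers come from overfitting. Fit an intercept and $d$ slopes to $n$ well-spread observations with noise level $\sigma$. The error shared by all contexts has order $\sigma/\sqrt n$, and this is the error that causes abandonment. The slopes contribute a much larger error, of order $\sigma\sqrt{d/n}$, whose sign changes from one context to the next. Each arm is therefore overestimated on a constant fraction of contexts, as it would be under Thompson sampling.

The difficulty is that the policy chooses its own observations. They may lie in a thin or remote region, and extrapolation from that region could produce a large shared error. Most of our proof shows that this does not happen.

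Our contributions are as follows.

- We prove that a deterministic greedy policy with no tuning parameter has regret $O(\sigma\sqrt{dKT\log K})$, apart from initialization (Theorem 1). The result holds for every log-concave context distribution of dimension $d\ge C(K\log T)^3$. It needs no gap, margin, symmetry or eigenvalue condition.
- We prove a polylogarithmic instance-dependent bound for the same policy, allowing the optimal arm to vary (Theorem 2).
- We prove a lower bound of $\Omega(\sigma\sqrt{dKT})$ for all policies under Gaussian contexts (Theorem 3).
- We show that our policy can have linear regret at horizons beyond $e^{Cd^2}$, so a relation between dimension and horizon is necessary (Theorem 4).

### 1.1 Related Work

**Greedy policies with a shared parameter.** When all arms share one parameter, sufficiently random features make every selection informative about every arm [13, 14, 21, 24]. Singhvi et al. [23] prove first-order Bayes optimality of greedy selection in a high-dimensional Gaussian model. In our setting, selecting one arm reveals nothing about the others.

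**Greedy policies with separate parameters.** The closest work is Bastani, Bayati and Khosravi [6], described above. Their covariate diversity condition, as formulated, excludes a constant feature. Kannan et al. [13] allow any number of arms with separately perturbed adversarial contexts. They need a warm start that grows with $1/\min_i\|\theta_i\|$, and prove that it is necessary in their model. Our contexts are i.i.d., and our initialization depends only on $d$ and $K$. Slivkins et al. [25] characterize when greedy fails with positive probability for finite model classes. Our results concern the size of that probability: failure is possible, but very unlikely in high dimension.

**Forced and infrequent exploration.** Forced sampling gives logarithmic or polylogarithmic regret under margin conditions [5, 11]. Theorem 2 uses conditions of the same type. The framework of [16] schedules an arbitrary exploratory algorithm. All these methods continue to explore as $T$ grows.

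**Implicit exploration and proof techniques.** A large number of arms can help greedy policies [7], and Li et al. [17] study exploration induced by regularization. Hypermodels [10] explore by applying a learned map to a fresh random index. In our analysis the context plays the role of that index. We use the constant-probability optimism argument of [2, 3], and sample splitting has been used for greedy bandits in [12, 24]. The random rounding in Lemma 2 follows [18].

## 2 Problem Setting

There are $K\ge2$ arms. At time step $t$, the agent observes a context $Z_t\in\mathbb R^d$, selects an arm $a_t$, and receives
$$
Y_t=f_{a_t}(Z_t)+\eta_t,\qquad f_i(z)=\phi(z)^\top\theta_i,\qquad \phi(z)=(1,z).
$$
The vectors $\theta_i\in\mathbb R^{d+1}$ are unknown and arbitrary. We make two assumptions.

**Contexts.** The $Z_t$ are i.i.d. from an unknown distribution $\nu$ with a log-concave density. Examples include every nondegenerate Gaussian distribution and the uniform distribution on any convex body.

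**Noise.** Given the past, $Z_t$ and $a_t$, the law of $\eta_t$ depends only on $(Z_t,a_t)$. It has mean zero, is $\sigma$-subGaussian, and has variance at least $\kappa\sigma^2$, where $\kappa\in(0,1]$. For $N(0,\sigma^2)$ noise, $\kappa=1$. The variance lower bound is used because the noise drives the exploration.

Define
$$
\Delta_i(z)=\max_j f_j(z)-f_i(z),\qquad \mathrm{reg}_t=\Delta_{a_t}(Z_t),\qquad \mathcal R(T)=\sum_{t=1}^T\mathrm{reg}_t.
$$
The quantity $\bar\Delta=(\mathbb E\max_i\Delta_i(Z_1)^2)^{1/2}$ bounds the expected regret of any single step.

## 3 Algorithmic Framework: BlockGreedy

Let $p=d+1$ and $n_k=16p\cdot2^k$. The selections of each arm are divided into consecutive *blocks* of sizes $n_0,n_1,\ldots$

> **Algorithm 1: BlockGreedy**
>
> 1. Select each arm $i$ in turn for $n_0$ steps. Let $\hat f_i$ be the affine least-squares fit to these observations.
> 2. At each time $t>t_0:=Kn_0$:
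>    - Select $a_t=\arg\max_i\hat f_i(Z_t)$, breaking ties by smallest index.
>    - If this completes a block of arm $a_t$, replace $\hat f_{a_t}$ by the least-squares fit to that block.

The fits are almost surely unique. The algorithm does not use $T$, $\sigma$, $\kappa$ or $\nu$. After initialization, the $s$-th selection of an arm uses a fit based on at least $s/4$ observations.

**Remark 1 (Role of the blocks).** The rewards in a block do not influence which contexts enter that block, so each fit is conditionally unbiased when computed. Our proof needs this independence. We make no claim about the policy that refits on all past data after every step.

## 4 Theoretical Analysis

### 4.1 Notations and Definitions

The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. We write $L=\log T$ and $x_+=\max(x,0)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

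If $\nu(R)>0$, let $\|h\|_R=(\mathbb E[h(Z)^2\mid Z\in R])^{1/2}$, where $Z\sim\nu$. The *centroid* of $R$ is $\mathbb E[Z\mid Z\in R]$.

Let $R_{t,i}$ be the set of contexts at which arm $i$ would be selected at time $t$. Let $R_i^*$ be the set on which $i$ is the optimal arm of smallest index. Both sets are convex.

For a set $J$ of time steps, put $V_J=\sum_{t\in J}\phi(Z_t)\phi(Z_t)^\top$. Its $r$-th smallest eigenvalue is $\lambda_r(V_J)$.

### 4.2 Main Results

**Theorem 1 (Worst-case regret).** *There are constants $C_0,C$, depending only on $\kappa$, such that whenever $d\ge C_0(K\log T)^3$, BlockGreedy satisfies*
$$
\mathbb E\mathcal R(T)\le C\sigma\sqrt{dKT\log K}+33Kd\,\bar\Delta .
$$

**Theorem 2 (Instance-dependent regret).** *Suppose $d\ge C_0(K\log T)^3$, and that for some $\Delta>0$ and $\pi\in[1/T,1]$:*

1. *Each arm $i$ either is uniquely optimal with probability at least $\pi$, or satisfies $\Delta_i(Z)\ge\Delta$ almost surely.*
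2. *For every $s>0$, $\nu(0<\Delta_i\le s\text{ for some }i)\le s/\Delta$.*

*Then BlockGreedy satisfies*
$$
\mathbb E\mathcal R(T)\le \frac{C\sigma^2dK\log^3T}{\pi\Delta}+33Kd\,\bar\Delta .
$$

**Discussion of Theorems 1 and 2.** The second term is essentially the cost of initialization. At least $d+1$ observations per arm are needed merely to determine the least-squares fits, and the algorithm uses sixteen times that number. The first term of Theorem 1 does not depend on $\nu$ or on the parameters. The guarantee lasts until the horizon $\exp(cd^{1/3}/K)$.

The slopes may all be zero. The problem is then a multi-armed bandit accompanied by useless covariates. If its optimal arm is unique, Theorem 2 applies with $\pi=1$ and $\Delta$ equal to the minimum gap. Regressing on those covariates thus removes the need for the exploration schedule of [16].

The model also covers a linear contextual bandit whose $K$ feature vectors are i.i.d. over time and jointly log-concave, with arbitrary dependence and degeneracy. One takes $Z_t$ to be their concatenation, in coordinates for the affine hull of its support. The only further requirement on the features is that this hull have large enough dimension.

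**Computational complexity.** A selection costs $O(Kd)$ operations. At most $K\log_2T$ regressions are solved, at an amortized cost of $O(d^2)$ per step.

### 4.3 Necessity of the Rate and of High Dimension

**Theorem 3.** *Let $d,K\ge2$, $\nu=N(0,I_d)$, and let the noise be $N(0,\sigma^2)$. For every policy and every $T$, there is an instance with $\bar\Delta\le C_K\sigma\sqrt{d/T}$ on which $\mathbb E\mathcal R(T)\ge c\sigma\sqrt{dKT}$. Here $C_K$ depends only on $K$.*

On these instances, the initialization term of Theorem 1 is negligible once $T/d$ is large in terms of $K$.

**Theorem 4.** *Let $d\ge1$, $K=2$, $f_1\equiv1$ and $f_2\equiv0$. Let $\nu$ be uniform on a Euclidean ball and the noise be standard Gaussian. For $T\ge t_0$, BlockGreedy has $\mathbb E\mathcal R(T)\ge e^{-Cd^2}(T-t_0)$.*

Hence the conclusion of Theorem 1 fails for large $T$ if $d\le c\sqrt{\log T}$.

### 4.4 Sketch of Proof

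The following conventions hold throughout the proofs of Theorems 1 and 2. Both are immediate if $T\le t_0$, so assume $T>t_0$. In particular, $K,p\le T$. Rescale the rewards so that $\sigma=1$. Least-squares predictions are affine invariant, so we may assume that $\nu$ is *isotropic*, with mean zero and identity covariance. Let $B_d$ be the centered ball of radius $C\sqrt d$ given by Lemma 7(c).

The algorithm reads the rewards of a block only on its completion. We may therefore draw its noise at that moment. Let $\mathcal F_t$ be generated by $Z_1,\ldots,Z_t$ and the noise of the blocks completed by time $t$. The sets $R_{t,i}$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$ and $Z_t$, a block completed at time $t$ has independent noise variables satisfying the assumptions of Section 2.

Lemma 3 will supply constants $c_1\le1\le C_1$. Set
$$
\beta=C_1\sqrt L,\qquad M=\lceil(5\beta/c_1)^2\rceil,\qquad H=2KM.
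$$
Then $50KL\le H\le CKL$. The constant $C_0$ is chosen last, and large.

We control errors on the set of points of large halfspace depth,
$$
\mathcal B=\{y:\text{ every closed halfspace containing }y\text{ has }\nu\text{-measure at least }e^{-H}\}.
$$
The first lemma says that a selection region controls affine functions at each of its deep points.

**Lemma 1.** *(a) The set $\mathcal B$ is convex. If $S$ is convex and $\nu(S)\ge e^{1-H}$, its centroid lies in $S\cap\mathcal B$.*

*(b) Let $R$ be an intersection of at most $K-1$ open or closed halfspaces, with $\nu(R)>0$. For every $y\in R\cap\mathcal B$ and affine $h$, we have $|h(y)|\le40H\|h\|_R$. In particular, $|y|\le40H$ on $\mathcal B$.*

The next lemma says that no selection rule can make a design poor in many directions. Call a set $J$ of time steps *regular* if $Z_t\in B_d$ for all $t\in J$ and
$$
\lambda_r(V_J)\ge c|J|\,T^{-10/r}\qquad(1\le r\le p).
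$$

**Lemma 2.** *For a suitable absolute constant $c$ in this definition, with probability at least $1-T^{-3}$ every $J\subseteq\{1,\ldots,T\}$ of size at least $8p$ is regular.*

We split the error of a fit into a linear part along the well-sampled directions and a remainder.

**Lemma 3.** *Suppose that a regular block $J$ of size $n$ is completed at time $t$, and condition on $\mathcal F_{t-1}$ and $Z_t$. Put $\delta=\sqrt{d/n}$. The error of its fit can be written as $u^\top z+\rho(z)$, with $\rho$ affine, so that the following hold.*

*(a) For each $z\in B_d$, the variable $u^\top z$ is centered and $C\delta$-subGaussian.*

*(b) With probability at least $1-T^{-5}$,*
$$
\nu\big(|u^\top z|>(\beta-1)\delta\big)\le T^{-8},\qquad
\sup_{y\in\mathcal B}|u^\top y|\le C\sqrt H\,\delta,\qquad
\sum_{s\in J}\rho(Z_s)^2\le CL.
$$

*(c) Fix $m\in\{1,M\}$, a sign, and a convex set $S$ with $\nu(S)\ge4^me^{1-H}$. With probability at least $1-T^{-5K}$,*
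$$
\nu\big(S\cap\{\pm u^\top z\ge c_1\sqrt m\,\delta\}\big)\ge4^{-m}\nu(S).
$$

Part (c) provides the exploration. We must show that the remainder cannot cancel it. Part (b) makes the remainder small on the block, and the next lemma allows extrapolation. Say that $R$ *covers* $b\in\mathbb R^p$ if $|v^\top b|\le\|v^\top\phi\|_R$ for all $v\in\mathbb R^p$.

**Lemma 4.** *Fix an arm $i$, a block index $k$, and a bounded set $\mathcal Y\subset\mathbb R^p$. The following implication holds with probability at least $1-e^{-p}$. Suppose this block $J$ is completed by time $T$, both $J$ and its first half are regular, and $R_{t,i}$ covers every point of $\mathcal Y$ for every $t\in J$. Then*
$$
\sup_{b\in\mathcal Y}b^\top V_J^{-1}b\le C/n_k.
$$

A *configuration* is a vector $(k_1,\ldots,k_K)$ of block indices with $n_{k_j}\le T$. It determines the nonrandom quantities
$$
\delta_j=\sqrt{d/n_{k_j}},\qquad
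\underline f=\max_j(f_j-\beta\delta_j),\qquad
D_j=(\underline f-f_j)_+,\qquad
w_j=1+D_j/\delta_j.
$$
Write $u_j,\rho_j$ for the decomposition associated with block $k_j$ of arm $j$. At time $t$, these symbols refer to the configuration in use. Each $D_j$ is convex and at most $\Delta_j$. Both $D_j$ and $w_j$ are nondecreasing in time.

Call a time $t>t_0$ *sound* if the blocks in use are regular, satisfy Lemma 3(b), and satisfy
$$
\nu\big(R_j^*\cap\{u_j^\top z\ge c_1\delta_j\}\big)\ge\tfrac14\nu(R_j^*)
\quad\text{whenever }\nu(R_j^*)\ge T^{-5}, \tag{1}
$$
$$
|\rho_j(y)|\le\tfrac{c_1}2\big(\delta_j+D_j(y)\big)
\quad\text{for all }j\text{ and }y\in\mathcal B. \tag{2}
$$

**Proposition 1.** *With probability at least $1-5T^{-3}$, every time $t_0<t\le T$ is sound.*

The proof is an induction. Given (2), Lemma 3(c) produces a deep point at which a selected arm beats all others by a margin. Moving from that point toward any other deep point shows that the selection region is not too thin. Lemma 4 then gives (2) for the next fit. Finally, (1) and (2) let us charge the regret to the error of the selected arm, which decreases as that arm is selected.

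## 5 Conclusion

With log-concave contexts and few arms relative to the dimension, greedy least squares with sample splitting is nearly minimax optimal. The overfitting already present in the fits supplies enough exploration. Our constants are large, and we have not determined the dimension at which the effect becomes visible in practice.

Three questions remain. The required dimension lies between orders $\sqrt{\log T}$ and $(K\log T)^3$, and its exact order is unknown. We do not know whether sample splitting is necessary. Our geometric argument also leaves discrete covariates open.

## A Proofs of the Main Theorems

Lemmas 1–4 are proved in Appendix B. The published results that we use are stated in Appendix C.

### A.1 Proof of Theorem 1

At a sound time, call $z$ *typical* if $z\in B_d$ and, for every $j$,
$$
|u_j^\top z|\le(\beta-1)\delta_j,\qquad
|\rho_j(z)|\le\tfrac{c_1}2(\delta_j+D_j(z)).
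$$
Each set $\{\pm\rho_j>\frac{c_1}2(\delta_j+D_j)\}$ is convex. It has measure less than $e^{1-H}$, since otherwise its centroid would violate (2), by Lemma 1(a). Therefore
$$
\nu(\text{not typical})\le e^{-\sqrt d}+KT^{-8}+2Ke^{1-H}\le T^{-6}. \tag{3}
$$

Let $\mathcal J=\{j:\nu(R_j^*)\ge T^{-5}\}$, and let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that $t$ is sound. Let $I_t$ indicate that $\mathcal G_t$ holds, $Z_t$ is typical, and $Z_t\in\bigcup_{j\in\mathcal J}R_j^*$. Proposition 1 and (3) give
$$
\mathbb P(I_t=0)\le5T^{-3}+T^{-6}+KT^{-5}\le T^{-2}.
$$
By Cauchy–Schwarz, $\mathbb E[(1-I_t)\mathrm{reg}_t]\le\bar\Delta/T$. Since $t_0+1\le33Kd$,
$$
\mathbb E\mathcal R(T)\le33Kd\,\bar\Delta+\sum_{t>t_0}\mathbb E[I_t\,\mathrm{reg}_t]. \tag{4}
$$
Put $U_t=I_t\big(|u_{a_t}^\top Z_t|+\delta_{a_t}\big)$, interpreted as zero when $I_t=0$.

**Lemma 5.** *For $r\in\{1,2\}$ and $t>t_0$,*
$$
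\mathbb E[I_t\,\mathrm{reg}_t^r]
+\mathbb E\Big[\mathbf 1_{\mathcal G_t}\sum_{j\in\mathcal J}\nu(R_j^*)\delta_j^r\Big]
\le C\,\mathbb E U_t^r.
$$

*Proof.* Condition on $\mathcal F_{t-1}$, assume $\mathcal G_t$, and condition further on $Z_t\in R_j^*$ for some $j\in\mathcal J$. Let $W=u_j^\top Z_t$, and let $\omega$ be its conditional $L^2$ norm.

We have $D_j(Z_t)=0$ and $D_{a_t}(Z_t)\le\mathrm{reg}_t$. For typical $Z_t$, the inequality $\hat f_{a_t}(Z_t)\ge\hat f_j(Z_t)$ therefore gives
$$
0\le\tfrac12\mathrm{reg}_t\le U_t-W+\tfrac{c_1}2\delta_j. \tag{5}
$$

By (1), $W\ge c_1\delta_j$ with conditional probability at least $1/4$. By Lemma 7(b), $|W|\le c\omega$ with probability at most $1/16$, for small $c$. By (3), $Z_t$ is not typical with probability at most $1/T\le1/16$. Thus, with probability at least $1/8$, (5) yields
$$
U_t\ge W/2\ge c(\delta_j+\omega).
$$
It follows that $\delta_j^r+\omega^r$ is at most $C$ times the conditional mean of $U_t^r$. By (5), so is the conditional mean of $I_t\,\mathrm{reg}_t^r$. Multiply by $\nu(R_j^*)$, sum over $j\in\mathcal J$, and take expectations. ∎

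It remains to sum $\mathbb EU_t$. For a regular block of size $n\le T$, set $b_n=C\sqrt{\log(KT/n)}$ with $C$ large. Lemma 3(a) gives
$$
\mathbb E(|u^\top z|-b_n\delta)_+\le C\delta\,\frac n{KT}\qquad(z\in B_d).
$$
If the selected arm uses a block of size $n$, then $U_t$ is at most $(1+b_n)\sqrt{d/n}$ plus
$$
\mathbf 1\{Z_t\in B_d\}\sum(|u^\top Z_t|-b_{n'}\delta)_+,
$$
where the sum runs over all regular blocks completed before $t$, each with its own size $n'$ and its own $u,\delta$. Since $Z_t$ is independent of $\mathcal F_{t-1}$, these excess terms have total expectation at most
$$
TK\sum_{k:n_k\le T}\frac{C\sqrt{dn_k}}{KT}\le C\sqrt{dT}.
$$

The function $n\mapsto\log(KT/n)/n$ decreases on $(0,KT]$, and the $s$-th selection of an arm uses $n\ge s/4$. A sum of decreasing costs is largest when the selections are divided evenly among the arms. Hence the remaining terms sum to at most
$$
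CK\sqrt d\sum_{s=1}^{\lceil T/K\rceil}\sqrt{\frac{\log(4KT/s)}s}\le C\sqrt{dKT\log K}.
$$
Lemma 5 and (4) complete the proof. ∎

### A.2 Proof of Proposition 1

For each configuration, define the convex sets $G_i=\{D_i\le2\beta\delta_i\}$. Let $\Lambda=C_2H^{3/2}/\beta$, where $C_2\ge40$ is fixed in Lemma 6. Since $\beta\le\sqrt H$,
$$
40H\le\Lambda\le CK^{3/2}L.
$$
Let $\mathcal E$ be the event that the following hold up to time $T$.

- **(E1)** The conclusion of Lemma 2 holds.
- **(E2)** Every completed block satisfies Lemma 3(b) and the inequality (1) for its arm.
- **(E3)** For every configuration whose blocks are all completed, and every $i$ with $\nu(G_i)\ge T^{-6}$, the set
$$
S_i=G_i\cap\{u_i^\top z\ge5\beta\delta_i\}\cap\bigcap_{j\ne i}\{u_j^\top z\le-5\beta\delta_j\}
$$
has measure at least $e^{1-H}$.
- **(E4)** For every configuration and arm $i$, the implication in Lemma 4 holds for block $k_i$ and $\mathcal Y_i=\{\phi(y)/(\Lambda w_i(y)):y\in\mathcal B\}$.
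- **(E5)** For every $t$, $\nu(R_{t,a_t})\ge T^{-5}$.

We first bound the failure probability. (E1) fails with probability at most $T^{-3}$. At most $T$ blocks are completed. By Lemma 3, using $m=1$ in part (c), a regular block violates (E2) with probability at most $2T^{-4}$.

For (E3), fix the configuration and $i$ in advance. Start with $G_i$ and intersect with the $K$ halfspaces in the order in which their blocks are completed. At each stage, the current convex set is determined before the new noise is drawn. We have $c_1\sqrt M\ge5\beta$ and $4^{-KM}T^{-6}\ge e^{1-H}$. Lemma 3(c), with $m=M$, therefore applies at every stage until a failure or an irregular block occurs. There are at most $T^K$ configurations, so (E1) holds and (E3) fails with probability at most $K^2T^{-4K}\le T^{-6}$.

(E4) fails with probability at most $KT^Ke^{-p}\le T^{-3}$. (E5) fails with probability at most $TK\cdot T^{-5}\le T^{-3}$. Altogether, $\mathbb P(\mathcal E)\ge1-5T^{-3}$.

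**Lemma 6.** *On $\mathcal E$, if $t$ is sound and $\nu(R_{t,i})\ge T^{-5}$, then $R_{t,i}$ covers $\phi(y)/(\Lambda w_i(y))$ for every $y\in\mathcal B$.*

*Proof.* Write $R=R_{t,i}$.

*Step 1: $G_i$ is not too small.* At a typical point, $|\hat f_j-f_j|\le\beta\delta_j+D_j/2$ for all $j$. If $l$ attains the maximum defining $\underline f$ there, then $D_l=0$ and $\hat f_l\ge\underline f$. At a typical point of $R$, it follows that
$$
\underline f\le\hat f_i\le f_i+\beta\delta_i+D_i/2,
$$
so $D_i\le2\beta\delta_i$. By (3), $\nu(G_i)\ge T^{-5}-T^{-6}\ge T^{-6}$.

*Step 2: arm $i$ wins by a margin at a deep point.* By (E3) and Lemma 1(a), there is $y_0\in S_i\cap\mathcal B$. Everywhere, we have
$$
f_j\ge\underline f-D_j,\qquad
f_j+D_j=\max(f_j,\underline f)\le\underline f+\beta\delta_j. \tag{6}
$$
At $y_0$, use (2), (6) and $D_i\le2\beta\delta_i$ to obtain
$$
\hat f_i\ge\underline f-\tfrac32D_i+(5\beta-\tfrac12)\delta_i\ge\underline f+\beta\delta_i,
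$$
$$
\hat f_j\le f_j+D_j+(1-5\beta)\delta_j\le\underline f-\beta\delta_j\qquad(j\ne i).
$$
Thus $(\hat f_i-\hat f_j)(y_0)\ge\beta(\delta_i+\delta_j)$ for every $j\ne i$.

*Step 3: move toward $y$.* At any $y\in\mathcal B$, Lemma 3(b), (2) and (6) give
$$
\hat f_j\le\underline f+C\sqrt H\delta_j,\qquad
\hat f_i\ge\underline f-2D_i-C\sqrt H\delta_i.
$$
Hence, for a constant $C_3\ge1$,
$$
(\hat f_i-\hat f_j)(y)\ge-C_3\sqrt H\,w_i(y)(\delta_i+\delta_j).
$$
Let $s=\beta/(4C_3\sqrt H\,w_i(y))\le1/4$ and $y_1=(1-s)y_0+sy$. Then $(\hat f_i-\hat f_j)(y_1)\ge\frac\beta2(\delta_i+\delta_j)>0$ for all $j\ne i$. So $y_0,y_1\in R\cap\mathcal B$. For every affine $h$, Lemma 1(b) now gives
$$
|h(y)|\le\frac{|h(y_1)|+|h(y_0)|}s\le\frac{80H}s\|h\|_R=\Lambda w_i(y)\|h\|_R,
$$
where we take $C_2=320C_3$. ∎

We now work on $\mathcal E$ and prove (2) by induction. The other requirements of soundness follow from (E1) and (E2).

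Fix a configuration, and suppose that all the regions from which block $J$ of index $k_i$ was sampled cover $\mathcal Y_i$. By Cauchy–Schwarz, (E2) and (E4), for every $y\in\mathcal B$,
$$
|\rho_i(y)|\le\Big(\sum_{s\in J}\rho_i(Z_s)^2\Big)^{1/2}\big(\phi(y)^\top V_J^{-1}\phi(y)\big)^{1/2}
\le C\Lambda\sqrt{\frac Ld}\,\big(\delta_i+D_i(y)\big). \tag{7}
$$
The coefficient is at most $C\sqrt{K^3L^3/d}$, which is at most $c_1/2$ when $C_0$ is large.

The initial blocks are sampled from the region $\mathbb R^d$. This region covers $\mathcal Y_i$ by Lemma 1(b), since $\Lambda w_i\ge40H$. Thus (7) proves that $t_0+1$ is sound.

Suppose all times in $(t_0,t]$ are sound. If no block is completed at time $t$, nothing changes. Otherwise, let $i$ be the arm that completes one. For $j\ne i$, the quantities $\rho_j,\delta_j$ stay the same and $D_j$ does not decrease, so (2) persists.

By (E5) and Lemma 6, each region from which the new block was sampled covers $\phi(y)/(\Lambda w_i(y))$, with $w_i$ evaluated at the time of sampling. Since $w_i$ is nondecreasing in time, that region also covers the set $\mathcal Y_i$ of the new configuration. Now (7) proves (2) for arm $i$. ∎

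### A.3 Proof of Theorem 2

By typicality, $U_t\le\beta\delta_{a_t}$. Therefore
$$
\sum_{t>t_0}U_t^2\le\beta^2K\sum_{s\le T}\frac{4d}s\le CdKL^2. \tag{8}
$$
Let $O\subseteq\mathcal J$ be the set of arms that are uniquely optimal with probability at least $\pi$. Almost surely, every optimal arm belongs to $O$.

If $a_t\notin O$, then $\mathrm{reg}_t\le\mathrm{reg}_t^2/\Delta$. By Lemma 5 and (8), these steps contribute at most $CdKL^2/\Delta$ to the sum in (4).

If $a_t\in O$ and $I_t=1$, then (5) gives $\mathrm{reg}_t\le\gamma_t:=4\beta\max_{j\in O}\delta_j$. The variable $\gamma_t$ is $\mathcal F_{t-1}$-measurable. By the margin condition,
$$
\mathbb E[I_t\,\mathrm{reg}_t\mathbf 1\{a_t\in O\}\mid\mathcal F_{t-1}]
\le\mathbf 1_{\mathcal G_t}\frac{\gamma_t^2}\Delta
\le\frac{16\beta^2}{\pi\Delta}\mathbf 1_{\mathcal G_t}\sum_{j\in O}\nu(R_j^*)\delta_j^2.
$$
Lemma 5 and (8) bound the total by $CdKL^3/(\pi\Delta)$. ∎

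### A.4 Proof of Theorem 3

Take $\sigma=1$, $m=\lfloor K/2\rfloor$ and $\gamma=\frac1{10}\sqrt{m(d-1)/T}$. Write $z=(z^1,\tilde z)$, and divide $\mathbb R$ into $m$ intervals of equal Gaussian probability. Choose affine functions $b_1,\ldots,b_m$ of $z^1$ such that $b_l$ is the unique largest inside interval $l$. The pieces of a convex piecewise linear function serve this purpose. Let $g_l=\max_jb_j-b_l$, and let $l(z)$ be the interval containing $z^1$.

Draw $\vartheta_1,\ldots,\vartheta_m$ independently from $N(0,\tau^2I_{d-1})$, where $\tau^2=\gamma^2/(d-1)$. For a number $N$ chosen below, set
$$
f_l=\gamma Nb_l+\vartheta_l^\top\tilde z,\qquad f_{m+l}=\gamma Nb_l.
$$
If $K$ is odd, the last arm duplicates arm $m+1$. We measure rewards relative to $\gamma N\max_lb_l$. The optimal expected reward per step is at least
$$
\mathbb E(\vartheta_1^\top\tilde Z)_+=\frac{\tau\,\mathbb E|\tilde Z|}{\sqrt{2\pi}}\ge0.3\gamma,
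$$
where $\pi$ here is the circle constant.

Fix a time, and let $\mu_l$ be the posterior mean of $\vartheta_l$. Let $\Gamma_l$ be the sum of $\tilde Z_s\tilde Z_s^\top$ over earlier selections of arm $l$. The posterior covariance is $(\tau^{-2}I+\Gamma_l)^{-1}\succeq\tau^2I-\tau^4\Gamma_l$. By the law of total variance,
$$
\sum_l\mathbb E|\mu_l|^2\le\tau^4\sum_l\mathbb E\operatorname{tr}\Gamma_l\le\frac{\gamma^4T}{d-1}=\frac{m\gamma^2}{100}.
$$
The policy's expected reward at this time is at most
$$
\mathbb E|\mu_{l(Z)}^\top\tilde Z|+\sum_l\mathbb E\big[\mathbf 1\{g_l>0\}(\mu_l^\top\tilde Z-\gamma Ng_l)_+\big].
$$
The first term is at most $\gamma/10$ by Cauchy–Schwarz. In the second, Jensen's inequality lets us replace $\mu_l$ by $\vartheta_l$. Since $\mathbb E(\vartheta_l^\top\tilde Z)^2=\gamma^2$, that term is at most
$$
\gamma\sum_l\mathbb E\big[\mathbf 1\{g_l>0\}\min\{1,(Ng_l)^{-1}\}\big].
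$$
By dominated convergence, this is at most $\gamma/10$ for some $N$ depending only on $K$. The prior average of the regret is therefore at least $\gamma T/10$.

Finally, $\mathbb E\bar\Delta^2\le C'_K\gamma^2$ for a constant $C'_K$, and each instance has expected regret at most $T\bar\Delta$. Instances with $\bar\Delta>20C'_K\gamma$ contribute at most $\gamma T/20$ to the average. Some remaining instance has regret at least $\gamma T/20$. ∎

### A.5 Proof of Theorem 4

Take $\nu$ isotropic, so $|\phi(z)|^2\le d+3$ on its support. Consider the hypothetical run that selects only arm 2 after initialization. Each of its blocks consists of i.i.d. contexts.

Apply the argument of Lemma 2 with $r=1$ to one fixed block of size $n\ge16p$. The one-dimensional small-ball probability is at most $C\varepsilon$, so
$$
\mathbb P(\lambda_1(V_J)<\varepsilon^2n)\le(C/\varepsilon)^p\,2^n(C\varepsilon)^{n/2}\le e^{-n}
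$$
for a small absolute $\varepsilon$. With probability at least $1/2$, all blocks in the hypothetical run therefore satisfy $V_J\succeq c|J|I$. Condition on such contexts.

The squared error of a fit on block $k$, maximized over the support, has mean at most $(d+3)\operatorname{tr}V_J^{-1}\le Cp2^{-k}$. Write the initial fit of arm 1 as $1+\bar\eta+\xi$. Here $\bar\eta\sim N(0,1/n_0)$ is the mean noise in that block, and $\xi$ is the fit to the centered noise. Also $\mathbb E\sup\xi^2\le Cp$. By Markov's inequality, with probability at least $1/2$, the function $\xi$ and all fits of arm 2 are bounded in absolute value by $C\sqrt p$.

The variable $\bar\eta$ is independent of these functions. With probability at least $e^{-C'p^2}$, it is less than $-1-2C\sqrt p$. Then $\hat f_1<\hat f_2$ on the support at all times. The actual run coincides with the hypothetical one and incurs regret one at every step after $t_0$. ∎

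## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

(a) A halfspace that contains a convex combination of two points contains one of them. Hence $\mathcal B$ is convex. The centroid of $S$ lies in $S$ by convexity. By Lemma 7(a), every closed halfspace containing it has measure at least $\nu(S)/e$.

(b) Project onto the span of the halfspace normals and the gradient of $h$. Its dimension is $q\le K\le H$, and the case $q=0$ is trivial. Keep the notation $\nu,R,y$ for the projections. The projected point retains its depth property. Let $g$ be the upper semicontinuous log-concave density, with maximum $g^*=g(z_0)$.

The convex set $\{g>g(y)\}$ does not contain $y$. By separation, some closed halfspace containing $y$ has its interior within $\{g\le g(y)\}$. Using log-concavity in the third inequality below,
$$
e^{-H}\le\int_{g\le g(y)}g\le\sqrt{g(y)}\int\sqrt g
\le\sqrt{\frac{g(y)}{g^*}}\int g\Big(\frac{z+z_0}2\Big)dz
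=2^q\sqrt{\frac{g(y)}{g^*}}.
$$

Let $S=\{z\in R:|h(z)|\le2\|h\|_R\}$. Markov's inequality gives $\nu(S)\ge\frac34\nu(R)$. For $s=1/(10H)$, the set $S'=(1-s)S+sy$ lies in $R$, and
$$
\nu(S')\ge(1-s)^q\int_Sg(z)^{1-s}g(y)^s\,dz
\ge(1-s)^q(e^{-2H}4^{-q})^s\nu(S)\ge\tfrac12\nu(S).
$$
Since $\frac34+\frac38>1$, the sets $S$ and $S'$ intersect. Thus some $z\in S$ satisfies $|(1-s)h(z)+sh(y)|\le2\|h\|_R$, which gives $|h(y)|\le4\|h\|_R/s$.

For the last assertion, take $R=\mathbb R^d$ and $h(z)=y^\top z$. ∎

### B.2 Proof of Lemma 2

Except with probability $Te^{-\sqrt d}$, all contexts lie in $B_d$. Fix $r\le p$ and a small $\varepsilon\le1/4$. Suppose that the contexts lie in $B_d$ and that $\lambda_r(V_J)<\varepsilon^2n$ for some $J$ of size $n\ge8p$. Then some $r\times p$ matrix $B$ with orthonormal rows satisfies
$$
\sum_{t\in J}|B\phi(Z_t)|^2\le r\varepsilon^2n.
$$

Round its entries independently and without bias to neighboring multiples of $\varepsilon/\sqrt p$. The resulting matrix $B'$ always satisfies $\|B'-B\|_F^2\le r\varepsilon^2$. For each $x$,
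$$
\mathbb E|B'x|^2\le|Bx|^2+r\varepsilon^2|x|^2/p.
$$
Some rounding therefore has $\sum_{t\in J}|B'\phi(Z_t)|^2\le Cr\varepsilon^2n$. For at least $n/2\ge4p$ time steps,
$$
|B'\phi(Z_t)|\le C\varepsilon\sqrt r. \tag{9}
$$
All possible $B'$ are lattice points in a Frobenius ball of radius $2\sqrt r$. By volume comparison, there are at most $(C/\varepsilon)^{rp}$ of them.

Fix one. Mirsky's inequality gives $\sum_j(s_j-1)^2\le r\varepsilon^2$ for its singular values $s_j$, so at most $\lfloor r/4\rfloor$ of them are below $1/2$.

If $r=1$, Lemma 7(b) bounds the probability of (9) by $C\varepsilon$. If $r\ge2$, take the span of the right singular vectors with $s_j\ge1/2$ and intersect it with $\{0\}\times\mathbb R^d$. The resulting space $F$ has dimension at least $r-\lfloor r/4\rfloor-1\ge r/2$. Moreover, $|B'x|\ge|P_Fx|/2$, where $P_F$ is the orthogonal projection. Lemma 7(d) then bounds the probability of (9) by $(C\varepsilon)^{r/2}$. This bound also holds for $r=1$.

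A union bound over $B'$ and over sets of $4p$ time steps gives probability at most
$$
(C/\varepsilon)^{rp}\,T^{4p}(C\varepsilon)^{2rp}\le T^{-p}
$$
when $\varepsilon=cT^{-5/r}$ with $c$ small. Summing over $r$, the total failure probability is at most $Te^{-\sqrt d}+pT^{-p}\le T^{-3}$. ∎

### B.3 Proof of Lemma 3

Take the span of the eigenvectors of $V_J$ with index $r\ge L$, and intersect it with $\{0\}\times\mathbb R^d$. Regard the result as a subspace $E$ of $\mathbb R^d$. Then $p-\dim E\le L+1$.

Let $X$ have rows $P_EZ_s$, $s\in J$, written in an orthonormal basis of $E$. Regularity gives $X^\top X\succeq cnI$ and $\operatorname{tr}X^\top X\le Cdn$. With $\eta$ the noise vector of the block, define $u=A\eta\in E$, where $A=(X^\top X)^{-1}X^\top$. Then
$$
\|A\|^2\le C/n,\qquad
\|A\|_F^2=\operatorname{tr}(X^\top X)^{-1}\ge\frac{(\dim E)^2}{\operatorname{tr}X^\top X}\ge c\delta^2. \tag{10}
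$$
Let $\rho$ be the rest of the error. The vector $(\rho(Z_s))_{s\in J}$ is the difference between the projections of $\eta$ onto two nested column spaces, those of the full design and of $X$. It is therefore an orthogonal projection of $\eta$ of rank at most $L+1$.

**(a)** For $z\in B_d$, (10) gives $|A^\top z|\le C\delta$.

**(b)** By (a), Fubini's theorem and Lemma 7(c), for $s^2\le2H\le\sqrt d$,
$$
\mathbb E\,\nu(|u^\top z|>Cs\delta)\le2e^{-s^2}+e^{-\sqrt d}\le3e^{-s^2}.
$$
Take $s^2=14L$, and choose $C_1$ so that $\beta-1\ge Cs$. Markov's inequality gives the first claim except with probability $3T^{-6}$.

Next take $s^2=2H$. Except with probability $3e^{-H}$, the measure is less than $e^{-H}$. No $y\in\mathcal B$ can then have $|u^\top y|>Cs\delta$, by the definition of $\mathcal B$.

Finally, Lemma 8 with $\ell=6L$ gives the claim about $\rho$ except with probability $2T^{-6}$. The three failure probabilities sum to at most $T^{-5}$.

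**(c)** It suffices to treat the positive sign, since we may replace $A$ by $-A$. Divide the columns of $A$ into $m$ groups, assigning each column to a group whose current sum of squared norms is smallest. The final sums differ by at most $\|A\|^2$. Thus $u=\sum_{l=1}^mv_l$, where the vectors $v_l=A_l\eta^{(l)}$ are independent and
$$
\|A_l\|^2\le C\delta^2/d,\qquad \|A_l\|_F^2\ge c\delta^2/m.
$$

Set $S_0=S$. Given $S_{l-1}$, let $y_l$ and $\Gamma_l$ be the mean and covariance of $\nu$ conditioned on it, and put
$$
S_l=S_{l-1}\cap\Big\{z:v_l^\top z\ge v_l^\top y_l+\tfrac1{10}\sqrt{v_l^\top\Gamma_lv_l}\Big\}.
$$
These sets are convex, and Lemma 7(a) gives $\nu(S_l)\ge4^{-l}\nu(S)\ge e^{1-H}$. On $S_m$,
$$
u^\top z\ge\sum_lv_l^\top y_l+\tfrac1{10}\sum_l\sqrt{v_l^\top\Gamma_lv_l}. \tag{11}
$$
Both $y_l$ and $\Gamma_l$ depend only on $v_1,\ldots,v_{l-1}$. Let $\ell=6KL$.

By Lemma 1, $|y_l|\le40H$. The first sum in (11) is a martingale with conditionally $CH\delta/\sqrt d$-subGaussian increments. Except with probability $e^{-\ell}$, it is at least
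$$
-C\sqrt{H^2\ell/d}\,\sqrt m\,\delta\ge-CC_0^{-1/2}\sqrt m\,\delta.
$$

For a small absolute constant $a$, the matrix $\Gamma_l$ has fewer than $H$ eigenvalues below $a$. Otherwise, let $F$ be the span of $H$ corresponding eigenvectors. Markov's inequality and Lemma 7(d) would give
$$
\tfrac12e^{1-H}\le\nu\big(|P_F(z-y_l)|\le\sqrt{2aH}\big)\le(C\sqrt a)^H,
$$
which is false for small $a$.

Hence $\Gamma_l\succeq aP$ for an orthogonal projection $P$ of corank less than $H$. We have $\|PA_l\|_F^2\ge\|A_l\|_F^2-H\|A_l\|^2$. By Lemma 8, except with conditional probability $2e^{-\ell}$,
$$
v_l^\top\Gamma_lv_l\ge a|Pv_l|^2\ge\frac{c\delta^2}m-\frac{C(H+\ell)\delta^2}d\ge\frac{c\delta^2}{2m}.
$$
The last step uses $m(H+\ell)\le CKL^2$ and a large $C_0$.

The second term of (11) is therefore at least $2c_1\sqrt m\,\delta$, for a constant $c_1\le1$ depending only on $\kappa$. For large $C_0$, the first is at least $-c_1\sqrt m\,\delta$. The total failure probability is at most $(2m+1)T^{-6K}\le T^{-5K}$. ∎

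### B.4 Proof of Lemma 4

Write $n=n_k$, and first fix $b\ne0$. Consider a time $t$ at which the next selection of arm $i$ would belong to the second half of the block. Let $V$ be the Gram matrix of the block so far. It is almost surely invertible. Put
$$
v=V^{-1}b,\qquad\psi=b^\top V^{-1}b,\qquad x=\phi(Z_t).
$$
If arm $i$ is selected, the Sherman–Morrison formula changes $\psi$ to $\psi'=\psi-(v^\top x)^2/(1+x^\top V^{-1}x)$. Consequently,
$$
\frac1{\psi'}\ge\frac1\psi+\frac{(v^\top x)^2}{\psi^2(1+x^\top V^{-1}x)}. \tag{12}
$$

Call the selection *weak* if $|v^\top x|<\alpha\|v^\top\phi\|_{R_{t,i}}$. Given $\mathcal F_{t-1}$ and the selection of arm $i$, the context has law $\nu$ conditioned on the convex set $R_{t,i}$. By Lemma 7(b), we can choose an absolute $\alpha>0$ so that a selection is weak with conditional probability at most $e^{-4}/4$.

Consider a process starting at one that is multiplied by $2e^4$ at each weak selection and by $1/2$ at each other selection in the second half. It is unchanged at all remaining times. This is a nonnegative supermartingale. If at least $n/4$ of the $n/2$ selections are weak, its final value is at least $e^n$. That event has probability at most $e^{-n}$.

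For every regular set $J'$,
$$
(c|J'|)^p\le\det V_{J'}\le(C|J'|)^p.
$$
The upper bound follows from the trace. The lower bound uses $\sum_{r\le p}10L/r\le20L^2\le p$. The product of $1+x^\top V^{-1}x$ over the second half is the ratio of the determinants for the block and its first half. It is at most $C^p$, so at most $p\le n/16$ factors exceed $C$.

Outside the failure event, at least $n/8$ selections are not weak and have a factor at most $C$. If their regions cover $b$, they satisfy $|v^\top x|\ge\alpha|v^\top b|=\alpha\psi$. Each increases $1/\psi$ by at least $\alpha^2/C$, by (12). Hence $b^\top V_J^{-1}b\le C/n$.

Now let $\mathcal C$ be the closed convex hull of $\mathcal Y\cup(-\mathcal Y)$. A region that covers $\mathcal Y$ covers $\mathcal C$. By volume comparison in its span, there is $\mathcal N\subseteq\mathcal C$ with $|\mathcal N|\le5^p$ and $\mathcal C\subseteq\mathcal N+\frac12\mathcal C$. The supremum of any norm on $\mathcal C$ is at most twice its maximum on $\mathcal N$. A union bound over $\mathcal N$ finishes the proof, since $5^pe^{-n}\le e^{-p}$. ∎

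## C Auxiliary Lemmas

Log-concavity is preserved by affine maps and by conditioning on a convex set of positive probability.

**Lemma 7.** *Let $W$ be a real log-concave random variable, and let $Z$ be isotropic and log-concave in $\mathbb R^r$. The following hold with absolute constants.*

*(a) (Grünbaum's inequality and the density bound [19, Lemmas 5.4 and 5.5].) We have $\mathbb P(W\ge\mathbb EW)\ge1/e$. If $W$ is not constant, its density is at most $1/\operatorname{sd}(W)$. Consequently,*
$$
\mathbb P\big(W\ge\mathbb EW+\operatorname{sd}(W)/10\big)\ge1/4.
$$

*(b) (Carbery and Wright [9].) If $\mathbb EW^2>0$, then $\mathbb P\big(|W|\le\varepsilon(\mathbb EW^2)^{1/2}\big)\le C\varepsilon$ for all $\varepsilon>0$.*

*(c) (Paouris [20].) We have $\mathbb P(|Z|>C\sqrt r)\le e^{-\sqrt r}$.*

*(d) (Klartag and Lehec [15], in the equivalent form for densities [4].) The density of $Z$ is at most $C^r$. Consequently, $\mathbb P(|Z-y|\le\varepsilon\sqrt r)\le(C\varepsilon)^r$ for all $y$ and $\varepsilon>0$.*

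**Lemma 8 (Hanson–Wright inequality [22]).** *Let $\eta$ have independent, centered, $1$-subGaussian coordinates. For a fixed matrix $A$ and $\ell\ge1$, with probability at least $1-2e^{-\ell}$,*
$$
\big||A\eta|^2-\mathbb E|A\eta|^2\big|\le C\big(\sqrt\ell\,\|A\|_F\|A\|+\ell\|A\|^2\big).
$$
*If the coordinates have variance at least $\kappa$, this implies*
$$
\tfrac\kappa2\|A\|_F^2-C\ell\|A\|^2\le|A\eta|^2\le2\|A\|_F^2+C\ell\|A\|^2.
$$
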